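# A Deterministic PTAS for Multi-Criteria Perfect Matching in General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study perfect matchings of a general graph under a fixed number of linear constraints. For non-negative costs, we give a deterministic polynomial time approximation scheme: if some perfect matching meets all budgets, it finds one that exceeds each budget by a factor of at most $1+\epsilon$. Earlier schemes for general graphs are randomized, because they solve the Exact Matching problem. A second deterministic scheme also minimizes an arbitrary linear objective, encoded in binary, with no loss. It allows constraints of any sign, and violates each one additively by at most $\epsilon$ times the largest total absolute weight of a matching. Both schemes rest on one structural result: a nearly perfect matching can either be completed cheaply, or it leads to a partition of the graph that the unknown solution crosses only a constant number of times.

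## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ vertices, not necessarily bipartite. Given cost functions $c_1,\dots,c_k:E\to\mathbb Q_+$ and budgets $L_1,\dots,L_k$, the multi-criteria perfect matching problem (Π) asks for

$$\text{a perfect matching } M \text{ with } c_i(M)\le L_i,\qquad i=1,\dots,k .$$

Throughout, $k$ is fixed.

Goyal, Genc-Kaya and Ravi [9], and earlier Kern and Woeginger [13], gave an FPTAS for minimizing $c_1(M)\cdot c_2(M)$. The authors of [9] close by asking for bi-criteria approximations for 0-1 problems whose convex hull is known, and perfect matching is one of their main examples. Their algorithm adds a budget constraint to the polytope, finds a point on an edge, and moves to an end of that edge. This does not increase the product, but it can change each cost by a large factor, since the two ends may differ in a long alternating cycle.

Papadimitriou and Yannakakis [18] gave a randomized FPTAS for Π. It uses an algebraic algorithm for Exact Matching, the problem of finding a perfect matching with a prescribed number of red edges [17]. No deterministic polynomial algorithm for Exact Matching is known in general graphs. To our knowledge, the best deterministic guarantee for Π on these graphs has been the factor $k$ obtained by minimizing $\sum_i c_i/L_i$.

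### 1.1 Our Contributions

Our first result replaces this factor by $1+\epsilon$.

**Theorem 1.1** *For fixed $k$ and $\epsilon>0$, there is a deterministic polynomial time algorithm $\mathcal A$ that, given a feasible instance of Π, returns a perfect matching $M$ with $c_i(M)\le(1+\epsilon)L_i$ for all $i$.*

A deterministic FPTAS would put Exact Matching in P: bound the numbers of red and of non-red edges, and take $\epsilon<2/n$.

Our second result keeps one objective exact, at the price of an additive error in the constraints. For $a_i\in\mathbb Q^E$, let $\nu_i$ be the maximum of $\sum_{e\in M}|a_i(e)|$ over all matchings $M$, perfect or not.

**Theorem 1.2** *For fixed $k$ and $\epsilon>0$, there is a deterministic polynomial time algorithm $\mathcal B$ with the following property. Let $w,a_1,\dots,a_k\in\mathbb Q^E$ and $b\in\mathbb Q^k$. Suppose that some perfect matching satisfies $a_i(M)\le b_i$ for all $i$, and let $\mathsf{OPT}$ be the least $w$-weight of such a matching. Then $\mathcal B$ returns a perfect matching $M$ with*

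$$w(M)\le \mathsf{OPT},\qquad a_i(M)\le b_i+\epsilon\nu_i\quad(i=1,\dots,k).$$

The algebraic method is only pseudo-polynomial in $w$, and we do not know of an earlier algorithm with this guarantee for general graphs, even a randomized one. Both of our algorithms take time $n^{O(1/\epsilon^2)}$ times a polynomial in the input size. The constant in the exponent is $2^{O(k^2)}$.

Theorem 1.1 extends the rank-one objective of [9] to objectives that need not be quasi-concave.

**Corollary 1.3** *Fix $k$ and $d$. Let $f:\mathbb R^k_+\to\mathbb R_+$ be non-decreasing and computable in polynomial time, with $f(tv)\le t^df(v)$ for $t\ge1$. For non-negative costs, there is a deterministic PTAS for minimizing $f(c_1(M),\dots,c_k(M))$ over perfect matchings. This includes $x^TCx$ when $C$ is given as a sum of a fixed number of non-negative rank-one matrices.*

Theorem 1.2 has the following two special cases.

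**Corollary 1.4** *Fix $k$, $\Delta$ and $\epsilon>0$, and let $w$ be arbitrary. In each case below, if the constraints are feasible, one can find in deterministic polynomial time a perfect matching whose $w$-weight is at most the constrained optimum.*

*(a) The number of edges of each of $k$ colors is prescribed. The output is within $\epsilon n$ of each number.*

*(b) There are $k$ budgets on costs with values in $[1,\Delta]$. The output exceeds each budget by a factor of at most $1+\epsilon$.*

Both algorithms round an LP solution to a matching that leaves a constant number of vertices exposed, and then try to complete it. If completion is expensive, the dual of the completion problem yields a partition that the unknown solution crosses $O(1)$ times. Each class of the partition misses a constant share of the cost. We guess the crossing edges, delete all other edges between classes, and repeat. This can happen only a constant number of times.

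The difficulty lies in the odd sets of the dual. Those with large dual value can be contracted. The others may be numerous, and they make the vertex duals oscillate along alternating paths, so that level sets can be crossed very often. Lemma 2.3 removes the oscillation with two shortest path potentials.

### 1.2 Related Work

**Trees and paths.** Bi-criteria $(1,1+\epsilon)$-approximations are due to Ravi and Goemans [19] for spanning trees and to Hassin [12] for paths. Marathe et al. [15] give a general method, which yields a $(2,2)$-approximation for perfect matchings.

**Matchings that need not be perfect.** Approximation schemes for budgeted maximum weight matching were given by Berger et al. [2], Chekuri, Vondrák and Zenklusen [4], and Grandoni et al. [10]. They restore feasibility by discarding edges, which is not possible in Π. Our Lemma 2.1 is the merging step of this line of work, and we include its proof for completeness.

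**Exact Matching.** Randomized algorithms appear in [16, 3]. Du [5] has announced a deterministic polynomial algorithm for bipartite graphs, and Goel [8] a deterministic subexponential one for general graphs. Yuster [22] and Aprile and Di Summa [1] meet or nearly meet color requirements with matchings that lose a few edges. In bipartite graphs, Dürr, El Maalouly and Wulf [6] find a perfect matching whose number of red edges is within a factor 3 of the target.

We also use the familiar idea of choosing a sparse level set by averaging, as in Leighton and Rao [14].

**Outline.** Section 2 proves the structural lemmas and both theorems. Section 3 transfers the results to other 0-1 problems, and Section 4 lists what remains open.

## 2 $(1+\epsilon)$-Approximation Algorithm

Graphs may have parallel edges. Let $E[S]$ be the set of edges with both ends in $S$, and let $\mathrm{ex}(M)$ be the number of vertices exposed by a matching $M$. For an odd set $S$, put

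$$\mathrm{def}_S(M)=\tfrac12(|S|-1)-|M\cap E[S]|.$$

Exactly $2\,\mathrm{def}_S(M)+1$ vertices of $S$ are exposed or matched outside $S$. For a laminar family $\mathcal L$ of odd sets of size at least three, with weights $z_S>0$, write $z(e)=\sum_{S\supseteq e}z_S$.

We use three standard consequences of Edmonds' matching theorem [7]; see [20, Chapters 25–26] and [11]. All the objects below can be computed in polynomial time.

**(E1)** A linear program over the perfect matching polytope with $k$ additional inequalities can be solved, together with optimal multipliers for those inequalities. An optimal extreme point lies on a face of dimension at most $k$, so it is a convex combination of at most $k+1$ perfect matchings.

**(E2)** Suppose $y$ minimizes $r(M)+\tau\,\mathrm{ex}(M)$ over all matchings. Then there are $Y:V\to(-\infty,\tau]$ and $(\mathcal L,z)$ such that $s(uv):=r(uv)-Y(u)-Y(v)+z(uv)$ is non-negative, and every matching $M$ satisfies

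$$\begin{aligned}\sigma(M)&:=r(M)+\tau\,\mathrm{ex}(M)-r(y)-\tau\,\mathrm{ex}(y)\\&=s(M)+\sum_{v\text{ exposed by }M}(\tau-Y(v))+\sum_{S\in\mathcal L}z_S\,\mathrm{def}_S(M).\end{aligned}\tag{1}$$

This is duality for maximum weight matching with weights $2\tau-r(e)$.

**(E3)** For any weights $\hat w$ on a graph with a perfect matching, there are $s\ge0$ and $(\mathcal L,z)$ such that every perfect matching $M$ exceeds the minimum weight by exactly $s(M)+\sum_S z_S\,\mathrm{def}_S(M)$.

Set $D=8k(k+3)$.

**Lemma 2.1** (cf. [10]) *Let $x$ be a given convex combination of $k+1$ perfect matchings, and let $a_1,\dots,a_{k+1}$ be edge weights. In polynomial time we can find a matching $y$ and a vector $\zeta\ge0$, both supported on these matchings, such that $\mathrm{ex}(y)\le D$, $\|\zeta\|_1\le D/2$, and $a_i(y)+a_i(\zeta)=a_i(x)$ for all $i$.*

**Proof:** Add the weight $a_{k+2}\equiv1$. We first merge a combination $(1-\alpha)M+\alpha M'$ of two matchings. Lay out the edges of $M\triangle M'$ as consecutive unit intervals, following one path or cycle after another. On the interval of $e$, let $f_i$ equal $a_i(e)$ if $e\in M'$ and $-a_i(e)$ if $e\in M$.

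Stromquist and Woodall [21] prove that, for $m$ non-atomic probability measures on an interval, some union of at most $m$ subintervals has measure $\alpha$ in each of them. Apply this, after normalizing, to length and to the densities $f_i+K$ for a large constant $K$. We get a union $I$ of at most $k+3$ intervals with $\int_If_i=\alpha\int f_i$ for all $i$. To find $I$, enumerate the unit intervals containing its endpoints and solve a linear program.

Give each $e\in M'\setminus M$ the fraction of its interval that lies in $I$, and each $e\in M\setminus M'$ the fraction that lies outside $I$. Give common edges the value 1. This vector has the same weights as $(1-\alpha)M+\alpha M'$.

Now discard the fractional edges, one edge from each conflicting pair that meets at an endpoint of $I$, and the first edge of each cycle with an endpoint in its interior. The remaining edges of value 1 form a matching. At most $4(k+3)$ edges were discarded, and we put their values in $\zeta$.

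After $k$ merges, $\|\zeta\|_1\le4k(k+3)=D/2$. The identity for $a_{k+2}$ gives $\mathrm{ex}(y)=2\|\zeta\|_1\le D$. ■

Given $(\mathcal L,z)$, let $\mathrm{depth}(S)=\sum_{S'\supseteq S}z_{S'}$. For $h\ge0$, the *$h$-nodes* are the maximal sets of $\mathcal L$ of depth greater than $h$, together with all remaining singletons. They partition the vertices, and at most $n+1$ different partitions arise as $h$ varies.

**Lemma 2.2** *An edge between distinct $h$-nodes has $z(e)\le h$. For any numbers $d_S\ge0$, every interval of length $\eta$ in $[0,\infty)$ contains an $h$ for which the sum of $d_S$ over the $h$-nodes $S\in\mathcal L$ is at most $\sum_Sz_Sd_S/\eta$.*

**Proof:** If $z(e)>h$, the smallest set containing $e$ has depth greater than $h$, and so lies in one node. A set $S\in\mathcal L$ is a node exactly when $\mathrm{depth}(S)-z_S\le h<\mathrm{depth}(S)$. Averaging over $h$ gives the second claim. ■

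Let $\mu\ge0$ be edge weights and let $Q$ be a matching. A partition of the vertices *$\theta$-splits* $Q$ if, for every class $C$, there is a set $Q_C\subseteq Q$ such that

- $\mu(Q_C)\ge\theta$,
- no edge of $Q_C$ has both ends in $C$, and
- at most three edges of $Q_C$ have an end in $C$.

The next lemma is the main step. Its algorithm does not know $Q$ or $X$, and the constants hidden in $O(\cdot)$ are absolute.

**Lemma 2.3** *Let a graph have edge weights $r$ and $\mu\ge0$ with $r-\mu\ge-\theta$, where $\theta>0$. Let $\tau=128\theta$ and $\kappa\ge1$. Suppose that $y$ is not perfect, and minimizes both $r(M)$ and $r(M)+\tau\,\mathrm{ex}(M)$ over all matchings. Then we can list $n^{O(\kappa)}$ partitions, in polynomial time each, with the following property. Suppose that*

- *$Q$ is a perfect matching that minimizes $r-\mu$ over all matchings, with $\mu(Q)\le\kappa\theta$, and*
- *$X$ is a matching with $r(X)+\tau\,\mathrm{ex}(X)\le r(y)+\kappa\theta$.*

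*Then some listed partition $\theta$-splits $Q$ and is crossed by $O(\kappa)$ edges of $X$.*

**Proof:** Take the dual solution of (E2). Since $\sigma(y)=0$, we have $s=0$ on $y$, $Y=\tau$ on the vertices exposed by $y$, and $\mathrm{def}_S(y)=0$ for all $S\in\mathcal L$.

The hypothesis on $X$ gives $\sigma(X)\le\kappa\theta$. Together with $r(X)\ge r(y)$ and $\sigma(X)\ge0$, it also gives $\mathrm{ex}(X),\mathrm{ex}(y)\le\kappa$. From $r(Q)-\mu(Q)\le r(y)$ we get $\sigma(Q)\le\kappa\theta$. By (1) and Lemma 2.2, there is an $h\in[7\theta,8\theta]$ whose nodes satisfy

$$\sum_N\big(\mathrm{def}_N(X)+\mathrm{def}_N(Q)\big)\le2\kappa.\tag{2}$$

Fix this $h$ and put $\gamma=8\theta$, so that $\tau=16\gamma$.

**Step 1: Contracting the nodes.** In each node $N$, the matching $y_N=y\cap E[N]$ misses exactly one vertex, the *base* of $N$. Let $Y(N)$ be the value of $Y$ at the base. For $u\in N$, let $\rho(u)$ be the least $r$-weight of a perfect matching of $N-u$, minus $r(y_N)$. By the minimality of $y$, $\rho$ is zero at bases.

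Contract every node, and discard the edges that have an end where $\rho$ is infinite. An edge $e=uv$ between nodes $N$ and $N'$ gets two weights,

$$r_1(e)=r(e)+\rho(u)+\rho(v),\qquad r_2(e)=r_1(e)-Y(N)-Y(N').$$

The edges of $y$ between nodes join bases, and they form a matching $\tilde y$. We call the two ends of an edge of $\tilde y$ *mates*.

A matching $\tilde M$ of the contracted graph lifts to a matching $M$: use an optimal completion in each covered node, and $y_N$ in each exposed node. By (1),

$$\begin{aligned}r_1(\tilde M)-r_1(\tilde y)&=r(M)-r(y),\\ r_2(\tilde M)-r_2(\tilde y)&=\sigma(M)-\sum_{v\text{ exposed by }M}(\tau-Y(v))\ \in\ [0,\sigma(M)].\end{aligned}\tag{3}$$

So $\tilde y$ minimizes both $r_1$ and $r_2$ over all matchings.

An edge $f\in\tilde y$ has $r_1(f)=r(f)\in[-\theta,0]$ and $r_2(f)=-z(f)\in[-\gamma,0]$. Therefore

$$|Y(N)+Y(N')|\le\gamma\quad\text{for mates }N,N'.\tag{4}$$

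The $r_i$-*cost* of a $\tilde y$-alternating path or cycle is the weight of its edges outside $\tilde y$, minus the weight of its edges in $\tilde y$. Cycles have non-negative cost. A path can be flipped after deleting at most two further edges of $\tilde y$, so it has cost at least $-2\gamma$. In particular, $r_i(e)\ge-2\gamma$ for every edge.

Let $\tilde X$ consist of the edges of $X$ that join two distinct nodes, both with $\mathrm{def}_N(X)=0$. It is a matching of the contracted graph. By (2), it omits at most $6\kappa$ of the edges of $X$ between nodes, and so $\mathrm{ex}(\tilde X)=O(\kappa)$.

Each omitted edge has $r$-weight at least $-\theta$. Also $r(y_N)\le r(X\cap E[N])+\theta$, because in $y$ we may replace $y_N$ and the edge at the base by $X\cap E[N]$. Hence the lift of $\tilde X$ has weight at most $r(X)+O(\kappa\theta)$, and (3) gives

$$r_i(\tilde X)-r_i(\tilde y)=O(\kappa\theta),\qquad i=1,2.\tag{5}$$

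**Step 2: Smoothing the dual.** Let $W$ be the set of nodes with $Y(N)>\gamma$. By (4), the mate of a node of $W$ is not in $W$.

We define a digraph on $W$. Let $N,N'\in W$, let $f$ be the edge of $\tilde y$ at $N'$, and let $e\notin\tilde y$ join $N$ to the mate of $N'$. For each such $e$, add an arc $N\to N'$ with lengths $\ell_i=r_i(e)-r_i(f)$. Note that

$$\ell_1-\ell_2=Y(N)-Y(N').\tag{6}$$

Simple directed cycles correspond to alternating cycles, so they have non-negative length. A simple directed path can be flipped after deleting the edge of $\tilde y$, if any, at its first node. So it has length at least $-\gamma$.

Let $\psi_i(N)\in[-\gamma,0]$ be the least $\ell_i$-length of a directed path ending at $N$. The reduced lengths $\bar\ell_i=\ell_i+\psi_i(N)-\psi_i(N')$ are non-negative. Define

$$\varphi=Y+\psi_1-\psi_2 .$$

Then $|\varphi-Y|\le\gamma$ on $W$, and by (6) every arc satisfies

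$$|\varphi(N)-\varphi(N')|=|\bar\ell_1-\bar\ell_2|\le\bar\ell_1+\bar\ell_2.\tag{7}$$

For $t\in[10\gamma,11\gamma]$, let $W_t=\{N\in W:\varphi(N)>t\}$. Let $U_t$ be the union of these nodes and their mates. Every node of $W_t$ has $Y>9\gamma$, and every node with $Y>12\gamma$ is in $W_t$.

**Step 3: Some $U_t$ is crossed by $O(\kappa)$ edges of $X$.** Set aside the nodes covered by $\tilde X\cap\tilde y$. On the other nodes of $W$, the arcs arising from $\tilde X$ form disjoint directed cycles and maximal paths, some of which may be single nodes. If a maximal path contains a node with $Y>9\gamma$, call its part from the first such node onward a *run*.

Runs and cycles correspond to edge-disjoint subpaths and cycles of $\tilde X\triangle\tilde y$. Removing $m$ runs and any set of these cycles leaves alternating cycles and at most $m+O(\kappa)$ alternating paths. Each of these paths costs at least $-2\gamma$. By (5),

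$$\text{the total }\ell_i\text{-length of the removed runs and cycles is at most }2\gamma m+O(\kappa\theta).\tag{8}$$

We claim that there are only $O(\kappa)$ runs. Call $e\in\tilde X$ *heavy* if $r_1(e)>\gamma$ or $r_2(e)>\gamma$. Deleting edges from $\tilde X$ leaves a matching, so (5) shows that there are $O(\kappa)$ heavy edges. The ends $N,N''$ of any other edge of $\tilde X$ satisfy $|Y(N)+Y(N'')|\le3\gamma$.

Suppose a node $N$ on a run has $Y(N)>5\gamma$ and is covered by an edge $NN''\in\tilde X$ that is not heavy. Then $Y(N'')<-2\gamma$. Thus $N''$ is not exposed by $\tilde y$, and its mate lies in $W$ by (4). The run therefore continues beyond $N$.

It follows that all but $O(\kappa)$ runs end at a node with $Y\le5\gamma$. By (6), such a run has $\ell_1\ge\ell_2+4\gamma\ge3\gamma$. If there are $m$ of them, (8) gives $3\gamma m\le2\gamma m+O(\kappa\theta)$. This proves the claim.

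Now apply (8) to all runs and cycles. Passing to reduced lengths adds at most $\gamma$ per run. By (7), the total variation of $\varphi$ along the runs and cycles is $O(\kappa\theta)$. Hence for some $t\in[10\gamma,11\gamma]$, only $O(\kappa)$ of their arcs leave $W_t$. Fix this $t$.

A node of $W_t$ is matched by $\tilde X$ to a mate of a node of $W_t$, unless it is the tail of such an arc or the end of a run. There are at most $|W_t|$ mates, so all but $O(\kappa)$ of the mates are also matched in this way. Thus $O(\kappa)$ edges of $\tilde X$ leave $U_t$, and the same holds for $X$.

**Step 4: The partition.** Call a node $N$ *special* if $\mathrm{def}_N(Q)>0$, or if the edges of $Q$ with an end in $N$ have total $\mu$-weight at least $\theta$. There are at most $4\kappa$ special nodes.

The classes of the partition are the special nodes, the remainder $C_1$ of $U_t$, and the set $C_0$ of all other vertices. By Step 3 and (2), $O(\kappa)$ edges of $X$ cross it. The algorithm lists the partitions obtained from all choices of $h$, of $t$, and of at most $4\kappa$ special nodes.

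**Step 5: The partition $\theta$-splits $Q$.** Since $Q$ is perfect and $y$ is not, $Q\triangle y$ contains a path $P=v_0v_1\cdots v_q$ between two vertices exposed by $y$. Here $q$ is odd, and $v_lv_{l+1}\in Q$ exactly when $l$ is even.

For a subpath $P'$, let $\mathrm{cost}(P')=r(P'\cap Q)-r(P'\cap y)$. The set $Q\triangle P'$ becomes a matching after deleting at most two edges. Since $Q$ minimizes $r-\mu$, and $r-\mu\ge-\theta$,

$$\mu(P'\cap Q)\ge\mathrm{cost}(P')-2\theta.\tag{9}$$

First let the class be a special node $N$.

*Case 1: There are $v_i,v_j\in N$ with $i$ even, $j$ odd and $i<j$.* Take $i$ smallest and $j$ largest. Flipping $P[0,i]$ and $P[j,q]$ in $y$ keeps the number of exposed vertices, and leaves both $v_i$ and $v_j$ exposed. The new matching has $\mathrm{def}_S\ge1$ for every $S\in\mathcal L$ containing $N$. By (1), the two subpaths have total cost at least $\mathrm{depth}(N)>7\theta$.

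Let $Q_N$ be the set of their $Q$-edges. Then $\mu(Q_N)\ge3\theta$ by (9), and no edge of $Q_N$ lies inside $N$. An edge of $Q_N$ can meet $N$ only at $v_{i-1}$, at $v_{j+1}$, or at the base.

*Case 2: There is no such pair.* Then no $Q$-edge of $P$, and at most one $y$-edge of $P$, lies inside $N$. So $P$ has at most three vertices in $N$. As $\sigma(y\triangle P)\ge0$, we have $\mathrm{cost}(P)\ge2\tau$. By (9) we may take $Q_N=P\cap Q$.

It remains to treat $C_0$ and $C_1$. The *marks* of $P$ are the indices $0$ and $q$, and the even indices $i$ for which $v_{i-1}v_i$ joins two distinct nodes. The nodes *at* a mark are the node of $v_0$, the node of $v_q$, or those two nodes, respectively. Put $\mathrm{lev}(i)=Y(v_i)$ for even marks, and $\mathrm{lev}(q)=-\tau$.

Let $i<j$ be marks. Delete $f=v_{i-1}v_i$ from $y$ if $i>0$, and then flip $P[i,j]$. Apply (1) to the resulting matching, keeping only the terms for exposed vertices. Using $r(f)=Y(v_{i-1})+Y(v_i)-z(f)$ and $z(f)\le\gamma$, we obtain

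$$\mathrm{cost}(P[i,j])\ge\mathrm{lev}(i)-\mathrm{lev}(j)-\gamma.\tag{10}$$

The nodes at a mark lie either all inside $U_t$ or all outside it. We call the mark *inner* or *outer* accordingly. The marks $0$ and $q$ are inner. Inner marks have $|\mathrm{lev}|>8\gamma$ by (4), and outer marks have $\mathrm{lev}\le12\gamma$.

Only one edge of $Q$ leaves a node that is not special. If $P$ meets such a node, it therefore does so in a single subpath that has the base as an end. So every non-special node met by $P[i,j]$ is at some mark between $i$ and $j$ inclusive.

For $C_0$, take $i=0$ and let $j$ be the first outer mark, or $q$ if there is none. For $C_1$, let $j$ be the first mark with $\mathrm{lev}(j)<-8\gamma$, and let $i$ be the last earlier mark with $\mathrm{lev}(i)>8\gamma$. All marks strictly between these two are outer.

In both cases $\mathrm{lev}(i)-\mathrm{lev}(j)\ge4\gamma$. Moreover, $P[i,j]$ meets the class only in non-special nodes at the marks $i$ and $j$, and there are at most four of these. Remove from $P[i,j]\cap Q$ the edges that meet the class. By (9) and (10), the remaining edges have $\mu$-weight at least $3\gamma-2\theta-4\theta\ge\theta$. ■

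We now put Lemma 2.3 in the form that the algorithms use. Let $\Lambda=(D+1)\,385^D$.

**Lemma 2.4** *Let a graph with an even number of vertices have edge weights $g\ge-\theta_0$ and $\mu\ge0$, where $\theta_0>0$. Let $g_{\min}$ be the least $g$-weight of any matching, and let $\kappa\ge1$. Suppose that some matching $y_0$ has $\mu(y_0)=0$, $\mathrm{ex}(y_0)\le D$ and $g(y_0)\le g_{\min}+\theta_0$. Then we can compute one of the following.*

*(a) A perfect matching $M$ with $g(M)+\mu(M)\le g_{\min}+\Lambda\theta_0$.*

*(b) A list of $n^{O(\kappa)}$ partitions with the following property. Let $Q$ be a perfect matching with $g(Q)=g_{\min}$ and $\mu(Q)\le\kappa\theta_0$. Let $X$ be a matching with $g(X)+\mu(X)\le g_{\min}+\kappa\theta_0$ and $\mathrm{ex}(X)\le\kappa$. Then some listed partition $\theta_0$-splits $Q$ and is crossed by $O(\kappa)$ edges of $X$.*

**Proof:** For $j=0,\dots,D$, let $t_j=385^j\theta_0$, and let $M_j$ minimize $g(M)+\mu(M)+t_j\,\mathrm{ex}(M)$ over all matchings. Comparison with $y_0$ gives

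$$g(M_j)+\mu(M_j)+t_j\,\mathrm{ex}(M_j)\le g_{\min}+\theta_0+t_jD .$$

If some $M_j$ is perfect, we have outcome (a).

Otherwise, the numbers $\mathrm{ex}(M_j)$ are even, non-increasing, and lie in $[2,D+1]$. Two consecutive ones are therefore equal, say for $j$ and $j+1$. The matching $y=M_j$ is then optimal for both $t_j$ and $t_{j+1}$.

Apply Lemma 2.3 with $r=g+\mu-2t_j$ and $\theta=3t_j$, so that $\tau=t_{j+1}-t_j$. Since $r(M)=g(M)+\mu(M)+t_j\,\mathrm{ex}(M)-t_jn$, the hypotheses on $y$ hold. The matching $Q$ minimizes $g$ and has the largest possible number of edges, so it minimizes $r-\mu$. Finally,

$$r(X)+\tau\,\mathrm{ex}(X)-r(y)\le\kappa\theta_0+\kappa t_{j+1}\le129\kappa\theta .$$

Lemma 2.3 with parameter $129\kappa$ gives outcome (b). ■

Both algorithms search over *states* $(G',F)$. Here $F$ is a matching of edges already chosen, and $G'$ is a subgraph on the vertices not covered by $F$. A state is *consistent* with a perfect matching $M^*$ if $F\subseteq M^*$ and $M^*\setminus F\subseteq G'$.

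To *branch* on a partition of a component of $G'$, we try every matching $F'$ of $O(\kappa)$ crossing edges, with the constant given by Lemma 2.4. We add $F'$ to $F$, delete its ends, and delete all other crossing edges. When $F'$ is the set of crossing edges of $M^*$, consistency is preserved.

The following observation bounds the depth of the search.

**Lemma 2.5** *Suppose the components have non-negative masses with total at most $m_0$. Suppose each step replaces a component of mass $m\ge\eta$ by components of total mass at most $m$, each of mass at most $m-\eta$. Then there are at most $2m_0/\eta$ steps.*

**Proof:** Consider the sum of $\max(0,\text{mass}-\eta/2)$ over all components. The old component contributes $m-\eta/2$. The new ones contribute at most $m-\eta$, whether none, one or several of their terms are positive. ■

Assume $\epsilon\le1$, and set $\theta_0=\epsilon/(8D\Lambda)$.

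> **Algorithm $\mathcal A$ for Multi-Criteria Perfect Matching**
>
> If $L_i=0$, delete the edges with $c_i(e)>0$ and reset $L_i$ to 1. Scale the costs so that every budget is 1. Let $c=\sum_ic_i$ and $\kappa=k/\theta_0$. Starting from $(G,\emptyset)$, process all states up to depth $2\kappa$ as follows.
>
> 1. By (E1), find a point $x$ in the perfect matching polytope of $G'$ with $c_i(x)+c_i(F)\le1$ for all $i$. If there is none, abandon the state.
> 2. By Lemma 2.1, find a matching $y$ with $\mathrm{ex}(y)\le D$ and $c_i(y)\le c_i(x)$ for all $i$.
> 3. Let $g=0$. Let $\mu=0$ on $y$ and $\mu=c$ elsewhere. Apply Lemma 2.4 to each component of $G'$ in which $y$ exposes a vertex.
> 4. If every call has outcome (a), replace $y$ on these components by the matchings found, add $F$, and return the result.
> 5. Otherwise, pick one component with outcome (b), and branch on each partition in its list.

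**Proof of Theorem 1.1:** Once step 1 succeeds, every component of $G'$ has even size. So step 3 treats at most $D/2$ components. Any returned matching is perfect, and its $i$th cost is at most

$$c_i(F)+c_i(y)+\tfrac D2\Lambda\theta_0\le1+\epsilon .$$

It remains to show that some matching is returned.

Let $M^*$ meet all budgets, and consider a state consistent with $M^*$. Step 1 succeeds at this state. Define the mass of a component $H$ as $c(M^*\cap H)$. The total mass is at most $k$.

Suppose step 5 picks a component $H$ of mass $m$. Then $Q=X=M^*\cap H$ satisfies the conditions in Lemma 2.4(b). So some branch is consistent with $M^*$ and comes from a partition that $\theta_0$-splits $Q$. Since $\mu\le c$, we have $m\ge\theta_0$, and every new component has mass at most $m-\theta_0$. By Lemma 2.5, the algorithm returns a matching within depth $2k/\theta_0=2\kappa$.

Each state has $n^{O(\kappa)}$ children. The search thus visits $n^{O(\kappa^2)}$ states, where $\kappa=2^{O(k^2)}/\epsilon$. ■

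For Theorem 1.2, the matchings $Q$ and $X$ play different roles. The first comes from the LP solution, and the second from the unknown optimum.

**Proof of Theorem 1.2:** Scale $w$ to be integral. Drop any $a_i$ that is zero, and scale the others so that $\nu_i=1$.

Suppose we are given an integer $\omega\ge\mathsf{OPT}$. It suffices to find a perfect matching of weight at most $\omega$ that satisfies the relaxed constraints. Outputs can be checked, so binary search then finds an $\omega$ at which the procedure succeeds while it fails at $\omega-1$. This $\omega$ is at most $\mathsf{OPT}$. Let $M^*$ be an optimal solution.

For each $i$, build a matching greedily in decreasing order of $|a_i|$, and give both ends of each chosen edge $e$ the mass $|a_i(e)|$. Summing over $i$ gives vertex masses $p\ge0$ with

$$p(V)\le2k,\qquad|a_i(uv)|\le p(u)+p(v)\quad\text{for all }i\text{ and }uv\in E.$$

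The mass of a component is now the total mass of its vertices. Put $\eta=\theta_0/D$ and $\kappa=6/\eta$.

Algorithm $\mathcal B$ searches states up to depth $4k/\eta$, and processes each one by the four steps below. We show that a consistent state either returns a solution, or has a consistent child obtained by a step as in Lemma 2.5. The theorem and its running time then follow as before. Write $M'=M^*\setminus F$.

**Step 1: The linear program.** Minimize $w(x)$ over the perfect matching polytope of $G'$, subject to $a_i(x)+a_i(F)\le b_i+\epsilon/2$ for all $i$. Abandon the state if this is infeasible or if $w(x)+w(F)>\omega$. Let $\lambda\ge0$ be optimal multipliers, and put

$$\Gamma=\omega+\tfrac12-w(F)-w(x)>0,\qquad\hat w=\Big(w+\sum_i\lambda_ia_i\Big)\Big/\Gamma .$$

By (E1), $x$ is a convex combination of perfect matchings $M^0,\dots,M^k$, each of minimum $\hat w$-weight. By complementary slackness,

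$$0\le\hat w(M')-\hat w(x)\le1-\frac{\epsilon\|\lambda\|_1}{2\Gamma}.\tag{11}$$

**Step 2: Contraction.** Apply (E3) to each component $H$ of $G'$. For every perfect matching $M$ of $G'$ we then have

$$\hat w(M)-\hat w(x)=s(M)+\sum_{S\in\mathcal L}z_S\,\mathrm{def}_S(M).\tag{12}$$

For perfect matchings, $\mathrm{def}_S$ is unchanged when $S$ is replaced by its complement in $H$. Replace each $S$ by the side of smaller mass. In case of a tie, take the side that avoids a fixed vertex of $H$. No two chosen sides cover $H$, so the family stays laminar. Drop singletons and merge duplicates.

Try each partition into $h$-nodes with $h\in[0,\eta]$. By (11), (12) and Lemma 2.2, one of them has

$$\sum_N\mathrm{def}_N(M')\le1/\eta.\tag{13}$$

Suppose some node $N$ of a component $H$ has $p(N)\ge\eta$. Then branch on $\{N,V(H)\setminus N\}$, which $M'$ crosses at most $2/\eta+1$ times. If $N$ is a singleton, the consistent branch deletes it. Otherwise both sides have mass at least $\eta$. Either way, we have a step as in Lemma 2.5. So assume that every node has mass less than $\eta$.

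Form a multigraph $\tilde G$ on the nodes. An edge of $\tilde G$ is a triple $\tilde e=(uv,A,A')$. Here $uv$ joins distinct nodes $N$ and $N'$, and $A,A'$ are perfect matchings of $N-u$ and $N'-v$. Let $s(\tilde e)$ and $a_i(\tilde e)$ be the sums over all edges of the triple, so that $|a_i(\tilde e)|\le p(N)+p(N')\le2\eta$. Define

$$g(\tilde e)=s(\tilde e)+\sum_{S\subseteq N\text{ or }S\subseteq N'}z_S\,\mathrm{def}_S(A\cup A')-z(uv)\ \ge\ -\eta .$$

Keep only the triples used by $M^0,\dots,M^k$ and, for each $uv$, one triple of least $g$-weight. The latter is found by two weighted matching computations.

Let $\mathcal L'$ consist of the sets of $\mathcal L$ that are not contained in a node. Each $S\in\mathcal L'$ is a union of an odd number $n_S$ of nodes. Every matching of $\tilde G$ has $g$-weight at least

$$g_{\min}=-\sum_{S\in\mathcal L'}z_S(n_S-1)/2 .$$

By (12), a perfect matching $\tilde M$ of $\tilde G$ expands to a perfect matching $M$ of $G'$ with

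$$g(\tilde M)-g_{\min}=\hat w(M)-\hat w(x).\tag{14}$$

All terms of (12) vanish for the matchings $M^j$. So each $M^j$ is a perfect matching of $\tilde G$ that attains $g_{\min}$, and its triples have $g$-weights in $[-\eta,0]$. These statements also hold separately in the part $\tilde H$ of $\tilde G$ that comes from each component $H$.

**Step 3: Completion.** Apply Lemma 2.1 in $\tilde G$ to the weights $a_1,\dots,a_k,g$. The resulting matching $y$ has

$$\mathrm{ex}(y)\le D,\qquad|a_i(y)-a_i(x)|\le\theta_0,\qquad g(y)\le g_{\min}+\theta_0 .$$

Let $\mu=0$ on $y$, and let $\mu=p(N)+p(N')$ on every other edge between nodes $N$ and $N'$. Apply Lemma 2.4 to each of the at most $D/2$ parts $\tilde H$ in which $y$ exposes a node.

Suppose every call has outcome (a). Replacing $y$ on these parts gives a perfect matching $\tilde M$ with

$$\mu(\tilde M)\le\epsilon/16,\qquad g(\tilde M)-g_{\min}\le\theta_0+\epsilon/16\le\tfrac12 .$$

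The ends of each edge of $y\setminus\tilde M$ are covered by $\tilde M\setminus y$. Hence $|a_i(\tilde M)-a_i(y)|\le2\mu(\tilde M)$, and the expanded matching $M$ has $|a_i(M)-a_i(x)|\le\epsilon/4$. In particular, $M\cup F$ satisfies the relaxed constraints. By (14) and (11),

$$w(M)-w(x)=\Gamma\big(\hat w(M)-\hat w(x)\big)-\sum_i\lambda_i\big(a_i(M)-a_i(x)\big)\le\frac\Gamma2+\frac{\epsilon\|\lambda\|_1}4\le\Gamma .$$

So $w(M\cup F)\le\omega+\frac12$, and integrality gives $w(M\cup F)\le\omega$. We return $M\cup F$.

**Step 4: Branching.** Suppose instead that some part $\tilde H$ has outcome (b). We branch on the listed partitions, viewed as partitions of $V(H)$.

Let $Q$ be the restriction of $M^0$ to $\tilde H$. To define $X$, consider the edges of $M'\cap H$ that join two distinct nodes, both with $\mathrm{def}_N(M')=0$. For each of them take its triple of least $g$-weight. By (13), at most $3/\eta$ edges between nodes are omitted, so $\mathrm{ex}(X)\le6/\eta=\kappa$.

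A set $S\in\mathcal L'$ contains at least $(n_S-1)/2-\mathrm{def}_S(M')$ edges of $M'$ that join distinct nodes. Each omitted edge has $z(e)\le\eta$. By (11) and (12),

$$g(X)-g_{\min}(\tilde H)\le s(M')+\sum_Sz_S\,\mathrm{def}_S(M')+3\le4 .$$

Also $\mu(X),\mu(Q)\le2k$, and $2k+4\le6D=\kappa\theta_0$. Lemma 2.4(b) therefore gives a partition that $\theta_0$-splits $Q$ and is crossed by $O(\kappa)$ edges of $X$. Adding the omitted edges, $M'$ also crosses it $O(\kappa)$ times, and we branch on sets $F'$ of this size.

For each class $C$, all but three edges of $Q_C$ avoid $C$, and each edge has $\mu\le2\eta$. Hence $p(V(H)\setminus C)\ge\theta_0-6\eta\ge\eta$. The consistent branch is thus a step as in Lemma 2.5. ■

**Proof of Corollary 1.3:** Let each $L_i$ range over $0$ and the powers of $1+\epsilon$ that cover the interval from the least positive value of $c_i$ to $c_i(E)$. This gives polynomially many budget vectors. Run $\mathcal A$ on each, and return the best matching found. One run gives costs within a factor $(1+\epsilon)^2$ of those of an optimal matching, and hence an objective value within a factor $(1+\epsilon)^{2d}$. Rescaling $\epsilon$ completes the proof. ■

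**Proof of Corollary 1.4:** For (a), apply Theorem 1.2 to the indicator vectors of the colors and their negatives. All of these have $\nu_i\le n/2$. For (b), feasibility gives $L_i\ge n/2$, so $\nu_i\le\Delta L_i$. Apply Theorem 1.2 with accuracy $\epsilon/\Delta$. ■

## 3 Applications to 0-1 problems

The classical gadget reductions to perfect matching (see [20]) preserve all linear costs at once. Given $G$, create a *port* $v_e$ for each end $v$ of each edge $e$. Join the two ports of $e$ by an edge that carries the costs of $e$. All further edges below have zero costs, and $d(v)$ denotes the degree of $v$.

Theorems 1.1 and 1.2 and Corollary 1.3 then apply to each of the following problems. In Theorem 1.2 the error scale becomes $\nu_i=\sum_{e\in E}|a_i(e)|$.

**Subgraphs with prescribed degrees.** The feasible sets have degree $\beta(v)$ at every vertex $v$. Add $d(v)-\beta(v)$ new vertices, each adjacent to all ports of $v$. A perfect matching leaves exactly $\beta(v)$ of these ports to original edges, and every feasible set arises in this way. Multi-criteria 2-factors are an example.

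**$T$-joins.** The feasible sets have odd degree exactly at the vertices of $T$. Add one new vertex at $v$ if $d(v)$ does not have the parity required at $v$. Make this vertex and the ports of $v$ into a clique. A set of original edges extends to a perfect matching exactly when it is a $T$-join. This covers the multi-criteria Chinese postman problem.

**Cuts in planar graphs.** The cuts of a connected plane graph, including the empty cut, are the $\emptyset$-joins of its dual. Since $w$ may be negative, Theorem 1.2 applies to maximum cut in planar graphs under $k$ linear constraints on the cut edges. It returns a cut at least as heavy as the constrained optimum, with the additive violations stated above.

## 4 Future Work

Theorem 1.1 has multiplicative errors in all criteria, while Theorem 1.2 has an exact objective and additive errors. We have not obtained both properties together. A $(1,1+\epsilon)$-approximation for perfect matching in general graphs is proved here only when the budgeted costs have bounded ratio, as in Corollary 1.4(b). For unrestricted costs, the partition may split only parts of the LP solution that the optimum hardly uses, and Lemma 2.5 then gives no constant bound on the depth.

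It is also open whether the dependence on $\epsilon$ can be moved out of the exponent of $n$. A deterministic running time polynomial in $1/\epsilon$ would settle Exact Matching in general graphs.
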